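# Cumulative Safety Guarantees for Projection-Based Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much constraint violation a policy optimization method accumulates while it learns. For Projection-Based Constrained Policy Optimization (PCPO) with trust-region radius $\delta$, Yang et al. (2020) bound the violation and the reward loss of one update by $O(\sqrt\delta)$. We prove that, once the step size is capped by a constant, $O(\sqrt\delta)$ bounds their *sum over the entire infinite run*. This holds in every finite constrained Markov decision process, with any number of constraints, from every feasible policy of full support. No constraint qualification or coverage condition is needed, and the order $\sqrt\delta$ for the violation is optimal. We also show that the last iterate converges geometrically to the global optimum at a fixed radius. Under a regularity condition, we allow infeasible starts and obtain explicit constants that do not involve the number of states or constraints. A four-state example shows that without the cap even the one-update bound can fail.

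## 1 Introduction

A reinforcement learning agent that drives a vehicle or operates traffic lights acts in the world while it is still learning. Every intermediate policy is executed, so the harm done during training is the sum of the constraint violations of all these policies. This paper is about that sum.

Trust-region methods limit the violation one update at a time. Constrained Policy Optimization (CPO) maximizes a surrogate reward under linearized constraints (Achiam et al., 2017). PCPO takes an unconstrained step and then projects onto the linearized constraints (Yang et al., 2020). The main theorem of Yang et al. states that an update from a feasible policy has reward loss and violation at most
$$\frac{\sqrt{2\delta}\,\gamma\,\epsilon}{(1-\gamma)^2}.$$
Here $\gamma$ is the discount factor, and $\epsilon$ is the largest absolute expected advantage of the new policy in any state, for the reward or the cost respectively. For a policy with violation $b^+$, they replace $\delta$ by $\delta+(b^+)^2\alpha_{\rm KL}$, where $\alpha_{\rm KL}$ is inversely proportional to the squared Fisher norm of the cost gradient. These bounds do not control a run. Even an error of order $\delta$ per update could add up without limit. Moreover, $\alpha_{\rm KL}$ is unbounded near deterministic policies, and the projection may have no solution once an iterate is infeasible.

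We replace the one-update bound by a bound on the whole run. From a feasible start, every projection has a solution, and the total violation and total reward loss are $O(\sqrt\delta)$ (Theorem 3.1). From a slightly infeasible start, a regularity condition gives a similar bound with explicit constants (Theorem 3.2). We also strengthen the stationarity theorem of Yang et al. to global optimality of the last iterate (Theorems 4.1 and 4.2).

The analysis charges each violation to the progress made in the same update. This requires the multipliers of the projection to stay bounded, which is usually obtained from a constraint qualification. We show instead that projection in the Fisher metric is Lipschitz in the maximum norm, uniformly over all policies. A Łojasiewicz inequality then controls the long steps taken where the reward gradient is small.

Two examples show that the order $\sqrt\delta$ is attained and that the cap on the step size is needed. All results concern tabular policies, exact advantages and the Kullback-Leibler (KL) projection. They cover both the exact update and its closed-form approximation.

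## 2 Preliminaries

We consider a finite constrained Markov decision process (CMDP) $\langle\mathcal S,\mathcal A,T,R,C\rangle$ (Altman, 1999). It has costs $C=(C_1,\dots,C_m)$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. States that no policy reaches are deleted, but $\mu$ need not have full support. Put $\tau=1/(1-\gamma)$. We scale $R$ and each $C_i$ to lie in $[0,1-\gamma]$, so that their values lie in $[0,1]$.

For any $f:\mathcal S\times\mathcal A\to\mathbb R$, write $J^f(\pi)$, $V_f^\pi$, $Q^\pi_f$ and $A_f^\pi=Q_f^\pi-V_f^\pi$ for the discounted return, values and advantage with reward $f$. All are linear in $f$. Let $d^\pi$ be the normalized discounted state distribution, and let $q^\pi(s,a)=d^\pi(s)\pi(a|s)$ be the occupancy measure. Then $J^f(\pi)=\tau\,\mathbb E_{q^\pi}f$, and by Kakade and Langford (2002),
$$J^f(\pi')-J^f(\pi)=\tau\,\mathbb E_{q^{\pi'}}A_f^\pi. \tag{1}$$

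Given thresholds $h\in\mathbb R^m$, define
$$b_i(\pi)=J^{C_i}(\pi)-h_i,\qquad v(\pi)=\max\{0,b_1(\pi),\dots,b_m(\pi)\}.$$
A policy is *feasible* if its violation $v(\pi)$ is zero, and $J^*$ is the largest reward of a feasible policy. A policy is *positive* if $\pi(a|s)>0$ everywhere.

We write $\langle X,Y\rangle_\pi=\mathbb E_{q^\pi}[XY]$, with norm $\|\cdot\|_\pi$. A function $X$ is *centered* if $\sum_a\pi(a|s)X(s,a)=0$ in every state. For vectors, $|x|$ is the $\ell_1$ norm, and $x\cdot A_C^\pi=\sum_ix_iA_{C_i}^\pi$.

## 3 Projection-Based Constrained Policy Optimization

We recall the two steps of PCPO. Throughout, $\bar\eta$ is a cap on the step size, $0<2\sqrt\delta\le\bar\eta$, and $v_k=v(\pi^k)$.

**Reward Improvement Step.** This is the trust-region problem (Schulman et al., 2015) of maximizing $\mathbb E_{s\sim d^{\pi^k},a\sim\pi}A_R^{\pi^k}$ subject to $\mathbb E_{d^{\pi^k}}D_{\rm KL}(\pi\|\pi^k)\le\delta$. With multiplier $1/\eta_k$ for the trust region, its solution is
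$$\pi^{k+\frac12}(a|s)\propto\pi^k(a|s)\exp\big(\eta_kA_R^{\pi^k}(s,a)\big).\tag{2}$$
We let $\eta_k$ be the largest number in $(0,\bar\eta]$ for which (2) lies in the trust region. Whenever $\eta_k<\bar\eta$, this is the step of Yang et al. The cap need not shrink with $\delta$, and it acts only when $\|A_R^{\pi^k}\|_{\pi^k}=O(\sqrt\delta/\bar\eta)$.

**Projection Step.** The next policy is
$$\pi^{k+1}=\arg\min_\pi\ \mathbb E_{d^{\pi^k}}D_{\rm KL}(\pi\|\pi^{k+\frac12})\quad\text{s.t.}\quad b_i(\pi^k)+\tau\,\mathbb E_{s\sim d^{\pi^k},a\sim\pi}A_{C_i}^{\pi^k}\le0\ \ \text{for all } i.\tag{3}$$
The factor $\tau$ makes these constraints the linearizations of the true ones. Yang et al. omit it from their displayed update but use it in their proof.

### 3.1 Cumulative Performance Bounds for PCPO

We begin with a feasible initial policy. Later iterates may be infeasible, and we assume nothing about them.

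**Theorem 3.1 (Cumulative Bound from a Constraint-satisfying Policy).** *For every finite CMDP there are $\eta_0,\rho,L>0$, independent of $h$, with the following property. Let $\bar\eta\le\eta_0$, and let $\pi^0$ be any positive feasible policy. Then every update is well defined, $v_k\le32\tau^{3/2}\delta$, and $J^R(\pi^k)-\rho v_k$ is nondecreasing. For every $K\ge1$,*
$$\sum_{k=1}^Kv_k\le4\sqrt\tau\,\Big(\max_{k<K}\eta_k\Big)\big(J^R(\pi^K)-J^R(\pi^0)\big).\tag{4}$$
*Over the whole run,*
$$\sum_{k=1}^\infty v_k\le L\sqrt\delta,\qquad \sum_{k=0}^\infty\max\big\{0,J^R(\pi^k)-J^R(\pi^{k+1})\big\}\le\rho L\sqrt\delta.\tag{5}$$

*Proof.* See Section S.2. ∎

The sums in Theorem 3.1 allow no cancellation between safe and unsafe iterates. Inequality (4) bounds the cumulative violation per unit of reward gained, a trade-off that Yang et al. examine experimentally. With the smallest cap $\bar\eta=2\sqrt\delta$, it gives $\sum_kv_k\le8\sqrt{\tau\delta}$.

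The constants $\eta_0,\rho,L$ may depend exponentially on the number of states. To obtain explicit ones, and to allow an infeasible start, call $\pi$ *$\kappa$-regular* if
$$\|x\cdot A_C^\pi\|_\pi+\sum_i|x_i|\,|b_i(\pi)|\ge\kappa|x|\qquad\text{for all }x\in\mathbb R^m.\tag{6}$$
For one constraint, this reads $(2\alpha_{\rm KL})^{-1/2}+|b(\pi)|\ge\kappa$. In that case all policies are $\kappa$-regular for some $\kappa>0$, unless $h$ is the cost of a deterministic policy. This follows by compactness: if $\|A_C^\pi\|_\pi=0$, then by (1) every deterministic policy supported within $\pi$ has the same cost as $\pi$.

**Theorem 3.2 (Cumulative Bound from a Constraint-violating Policy).** *Let $\kappa\in(0,1]$ and $\bar\eta\le10^{-3}\kappa/\tau$. Let $\pi^0$ be positive with $v_0\le10^{-3}\kappa^2$. As long as the iterates $\pi^0,\dots,\pi^{K-1}$ are $\kappa$-regular, their updates are well defined, $J^R(\pi^k)-4v_k/\kappa$ is nondecreasing, and*
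$$v_{k+1}\le32\tau^{3/2}\delta+\frac{64v_k^2}{\kappa^2},\qquad\sum_{k=1}^Kv_k\le9\sqrt\tau\max_{k<K}\eta_k+\frac{100v_0^2}{\kappa^2}.\tag{7}$$

*Proof.* See Section S.3. ∎

Thus the initial violation enters the total only through its square. The total reward loss is at most $(4/\kappa)\sum_{k<K}v_k$.

## 4 PCPO Updates

In practice, PCPO replaces the KL divergences by quadratic forms. Consider softmax policies with one logit per state fixed at zero. Let $\mathbf g$ and $\mathbf a_i$ be the gradients of the expected reward and cost advantages, and let $\mathbf H$ be the Fisher information matrix.

A displacement $\Delta\theta$ corresponds bijectively to the centered function $X=\Delta\theta^T\nabla\log\pi$. The displaced policy is proportional to $\pi e^X$, and
$$\Delta\theta^T\mathbf H\Delta\theta=\|X\|_\pi^2,\qquad\mathbf g^T\Delta\theta=\langle A_R^\pi,X\rangle_\pi,\qquad\mathbf a_i^T\Delta\theta=\langle A^\pi_{C_i},X\rangle_\pi.$$

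**Reward Improvement Step.** Take $\eta_k=\min\{\bar\eta,\sqrt{2\delta/\mathbf g^T\mathbf H^{-1}\mathbf g}\}$, where $\mathbf g^T\mathbf H^{-1}\mathbf g=\|A_R^{\pi}\|_{\pi}^2$ and $\pi=\pi^k$.

**Projection Step.** Set $\pi^{k+1}\propto\pi e^{F}$, where $F$ is the point nearest to $\eta_kA_R^\pi$, in the norm $\|\cdot\|_\pi$, of
$$\mathcal K_\pi=\big\{X\text{ centered}:\ b_i(\pi)+\tau\langle A_{C_i}^\pi,X\rangle_\pi\le0\text{ for all }i\big\}.\tag{8}$$
For one constraint this is the closed-form update of Yang et al., with the cap and the factor $\tau$ included. Every theorem in this paper holds for both the exact update (2)–(3) and this closed-form update.

**Analysis of the Update Rule.** Theorem 4.1 of Yang et al. describes the stationary points of PCPO. We show that the iterates reach the global optimum.

**Theorem 4.1 (Global Convergence at a Fixed Radius).** *In the setting of Theorem 3.1, there are $\eta_1,c>0$, depending only on the CMDP and $h$, such that the following holds when $\bar\eta\le\eta_1$. The measures $q^{\pi^k}$ converge to the occupancy measure of an optimal feasible policy, and*
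$$|J^*-J^R(\pi^k)|+v_k=O\big(e^{-c\sqrt\delta\,k}\big)\qquad\text{as }k\to\infty,$$
*with a prefactor that may depend on the run.*

*If $J^*$ is not the reward of a deterministic policy, then for fixed $\pi^0$ and $\bar\eta$ and all sufficiently small $\delta$, the cap is never reached.*

*Proof.* See Section S.4. ∎

In the last case, Theorems 3.1 and 4.1 describe PCPO without any cap. This is the typical case for a single binding constraint. Indeed, $J^*$ is concave and nondecreasing in $h$, hence strictly increasing until it equals the unconstrained optimum. So only finitely many binding thresholds are excluded.

Regularity gives an explicit rate. It also gives an explicit cumulative bound that does not involve the cap.

**Theorem 4.2 (Explicit Last-iterate Bound).** *In the setting of Theorem 3.2, suppose that a feasible policy exists. Define*
$$\Phi=\log\frac1{\min_{s,a}\pi^0(a|s)},\qquad\Theta=3+330\Big(\frac{\tau\sqrt\delta}{\kappa^2}+\frac{v_0}{\kappa^3}\Big),\qquad\Xi_K=\Phi+3\Theta^2\log(e+K).$$
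*Then*
$$J^*-J^R(\pi^K)\le\frac{\tau\,\Xi_K}{K\sqrt\delta},\qquad\sum_{k=1}^Kv_k\le9\tau^{3/2}\sqrt\delta\,\Xi_K+\frac{100v_0^2}{\kappa^2}.$$

*Proof.* See Section S.5. ∎

If $\delta\le\kappa^4/\tau^2$ and $v_0\le\kappa^3$, then $\Theta$ is bounded by an absolute constant. No distribution mismatch coefficient appears.

## 5 Related Work

**Policy Learning with Constraints.** Global guarantees were first obtained for averages or mixtures of iterates (e.g., Xu et al., 2021; Liu et al., 2021). The linear last-iterate rates of Ding et al. (2023) and Gladin et al. (2023) use Slater's condition and an initial distribution of full support. Without the latter assumption, Lu et al. (2026) need $\tilde O(\varepsilon^{-2})$ gradient evaluations for accuracy $\varepsilon$ with a double loop, and $\tilde O(\varepsilon^{-3.5})$ with a warm-started single loop. Theorem 4.1 gives a geometric rate with one policy evaluation per update, assuming only a positive feasible start. Its constants depend on the instance, so it does not subsume those polynomial bounds. Barrier methods keep every iterate feasible but need a strictly feasible start (Ni and Kamgarpour, 2025).

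**Constraint Satisfaction by Projections.** Yang et al. (2021) prove finite-time stationarity for an extension of PCPO. Fan et al. (2026) drive the constraint residual of a related method to zero, without establishing global optimality. Linearizing the constraints is classical in nonlinear programming; see Muehlebach and Jordan (2022) for a first-order treatment. Our use of $J^R-\rho v$ follows the exact penalty argument of Han (1977).

**Comparison to CPO and PCPO.** The safety guarantees of Achiam et al. (2017) and Yang et al. (2020) concern single updates. So do the later bounds of L. Yang et al. (2022), Milosevic et al. (2025) and Wang and Ni (2026). The last two papers evaluate cumulative violation empirically, and Milosevic et al. also prove safety and global convergence for a continuous-time limit. We know of no earlier proof that the discrete updates of CPO or PCPO have summable violations.

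**Proof Techniques.** Lemma S.4 adapts the uniform boundedness of diagonally weighted projections (Dikin, 1974; Stewart, 1989; Todd, 1990) to the Fisher metric of a Markov decision process. Forsgren and Sporre (2001) treat other non-diagonal weights. The integral in Section S.2 is modeled on Łojasiewicz's length argument. The KL potential in Sections S.4 and S.5 comes from the natural policy gradient analysis of Agarwal et al. (2021).

## 6 Examples

Both examples use the exact update, $\gamma=1/2$, four states and two actions. From the initial state $s_1$, the first action leads to $s_2$ and the second to $s_3$. Both of these states lead to an absorbing state. Let $x,y,z$ be the probabilities of the first action in $s_1,s_2,s_3$. Unlisted rewards and costs are zero.

**Tightness.** Give the second action in $s_1$ reward and cost $1/4$, and give the second action in $s_2$ cost $1/2$. Take $h=3/16$ and start from the uniform policy.

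**Proposition 6.1 (The Order $\sqrt\delta$ Is Attained).** *In this CMDP, $\sum_kv_k=\Theta(\sqrt\delta)$ as $\delta\to0$, for every fixed $\bar\eta\le\eta_0$.*

**Necessity of the Cap.** Now give the second action in $s_1$ reward and cost $1/8$. Give the first action in $s_2$ reward and cost $1/2$, and the first action in $s_3$ cost $1/2$.

**Proposition 6.2 (An Uncapped Update Can Be Unsafe).** *In this CMDP there are arbitrarily small $\delta$, each with a threshold $h$ and a positive feasible $\pi^0$, for which one uncapped update gives $v_1\ge1/64$.*

*Proofs.* See Section S.6. ∎

Theorem 3.1 of Yang et al. would give $v_1\le2\sqrt{2\delta}$ here, so it does not hold as stated for the exact update. Its proof treats the KL divergence as symmetric, which is inaccurate when $\eta_k$ is large. The example also shows that the cap cannot be deleted from our Theorem 3.1.

## 7 Conclusion

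With a capped step size, PCPO incurs $O(\sqrt\delta)$ violation over its entire run and converges to the constrained optimum. This order of violation cannot be improved. Our analysis leaves open (1) constants that are polynomial in the problem size without regularity, (2) starts far from the feasible set, and (3) sampled advantages, restricted policy classes and the $L^2$ projection.

## S Supplementary Materials

### S.1 Estimates for One Update

We first collect routine estimates for steps with bounded likelihood ratios. Unprimed quantities refer to $\pi$ and primed ones to $\pi'$. Norms and inner products without a subscript refer to $\pi$.

**Lemma S.1.** *Let $\pi$ be positive. Let $F$ be centered, with oscillation (maximum minus minimum) at most $w\le1/(10\tau)$ in each state. Put $\phi=\|F\|$, $Z(s)=\sum_a\pi e^F$ and $\pi'=\pi e^F/Z$. Let $U$ be either $\pi'/\pi-1$ or $F$. For $f=yR-x\cdot C$ with $|y|+|x|\le1$, put $\ell_f=\tau\langle A_f,U\rangle$ and $\Delta J^f=J^f(\pi')-J^f(\pi)$.*

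*(a) Both $\mathbb E_d\log Z$ and $\mathbb E_dD_{\rm KL}(\pi'\|\pi)$ lie in $[0.45\phi^2,0.56\phi^2]$. Also $\langle F,U\rangle\ge0.9\phi^2$ and $|\ell_f|\le1.11\tau\|A_f\|\phi\le0.56\tau\phi$.*

*(b) $\|\sqrt{q'}-\sqrt q\|_2\le\sqrt\tau\phi$, $\ |\Delta J^f|\le\tau\phi$, and $|\Delta J^f-\ell_f|\le2\tau^{3/2}\phi^2$.*

*(c) $\|V_f'-V_f\|_\infty\le\tau w/2$ and $\|A_f'\|_{\pi'}\le\|A_f\|+4\tau\phi$.*

*Proof.* (a) Fix a state. Let $\pi_t\propto\pi e^{tF}$ for $t\in[0,1]$, and put $\phi(s)^2=\mathrm{Var}_0F\le w^2/4$. Since $\pi_t/\pi\in[e^{-w},e^w]\subset[0.9,1.11]$, variances under $\pi_t$ and $\pi$ agree up to these factors. The function $A_f$ has oscillation at most $1$, so its variance is at most $1/4$. Part (a) now follows from Cauchy–Schwarz and the identities
$$\log Z=\int_0^1(1-t)\mathrm{Var}_tF\,dt,\quad D_{\rm KL}(\pi'\|\pi)=\int_0^1t\,\mathrm{Var}_tF\,dt,\quad\mathbb E_{\pi'}X-\mathbb E_\pi X=\int_0^1\mathrm{Cov}_t(X,F)\,dt.$$
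They also show that $\bar A(s)=\sum_a\pi'A_f$ satisfies $|\bar A(s)|\le0.56\phi(s)$.

(b) Put $\omega=\|\sqrt{q'}-\sqrt q\|_2$ and $\tilde\phi^2=\mathbb E_{d'}\phi(s)^2$. Since $d=(1-\gamma)\mu+\gamma qT$, convexity and data processing give $D_{\rm KL}(d'\|d)\le\gamma D_{\rm KL}(q'\|q)$. By the chain rule,
$$\omega^2\le D_{\rm KL}(q'\|q)\le\tau\,\mathbb E_{d'}D_{\rm KL}(\pi'\|\pi)\le0.56\tau\tilde\phi^2.$$
Every function satisfies $\|X\|_{\pi'}\le\|X\|+\omega\|X\|_\infty$, so $\tilde\phi\le\phi+\omega w/2$. Together these give $\tilde\phi\le1.04\phi$ and $\omega\le0.78\sqrt\tau\phi$.

By (1), $\Delta J^f=\tau\mathbb E_{d'}\bar A$, so $|\Delta J^f|\le\tau\phi$. Factoring $q'-q=(\sqrt{q'}-\sqrt q)(\sqrt{q'}+\sqrt q)$ gives
$$|\Delta J^f-\tau\mathbb E_d\bar A|\le0.56\tau\omega(\phi+\tilde\phi)\le0.9\tau^{3/2}\phi^2.$$
If $U=\pi'/\pi-1$, then $\ell_f=\tau\mathbb E_d\bar A$. If $U=F$, these two quantities differ by at most $0.56\tau\phi^2$, because
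$$\Big|\frac d{dt}\mathrm{Cov}_t(A_f,F)\Big|=\big|\mathbb E_t[(A_f-\mathbb E_tA_f)(F-\mathbb E_tF)^2]\big|\le\mathrm{Var}_tF.$$

(c) The difference $W=V_f'-V_f$ solves $W=\bar A+\sum_a\pi'\gamma TW$. Hence $\|W\|_\infty\le\tau\|\bar A\|_\infty\le\tau w/2$. Jensen's inequality and $\gamma q'T\le d'$ give $\|\gamma TW\|_{\pi'}\le\sqrt\gamma\|W\|_{\pi'}$. Therefore $\|W\|_{\pi'}\le2\tau\|\bar A\|_{\pi'}\le1.2\tau\phi$. Since $A_f'-A_f=\gamma TW-W$, we get $\|A'_f\|_{\pi'}\le\|A_f\|+\omega+2.4\tau\phi$. ∎

**Multipliers.** Consider an update from a positive $\pi$ with step size $\eta$. For $\lambda\in\mathbb R_+^m$, put
$$F=\eta A_R-\lambda\cdot A_C,\qquad w=\eta+|\lambda|,\qquad p=\sum_i\lambda_i|b_i|,\qquad\sigma=\|A_R\|\le\tfrac12.$$
Use the notation of Lemma S.1, with $U=\pi'/\pi-1$ for the exact update and $U=F$ for the closed-form update. Call $\lambda$ a *multiplier* if
$$b_i+\ell_{C_i}\le0,\qquad\lambda_i(b_i+\ell_{C_i})=0\qquad\text{for all }i.\tag{9}$$
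These are the Karush–Kuhn–Tucker (KKT) conditions of the projection, a strictly convex problem. So if a multiplier exists, the next iterate is the positive policy $\pi'$.

If in addition $w\le1/(10\tau)$, then Lemma S.1 and (9) give
$$v'\le2\tau^{3/2}\phi^2,\qquad p\le\tau|\lambda|\phi\le\phi,\qquad\eta\ell_R\ge0.9\tau\phi^2-\lambda\cdot b.\tag{10}$$
The last inequality uses $\eta\ell_R-\lambda\cdot\ell_C=\tau\langle F,U\rangle$. For every $\lambda\ge0$ we also have
$$-\lambda\cdot b\ge\max\{-|\lambda|v,\ p-2|\lambda|v\}.\tag{11}$$
Finally, when $\bar\eta\le1/(10\tau)$, the step size of either update satisfies
$$2\sqrt\delta\le\min\{\bar\eta,\sqrt\delta/\sigma\}\le\eta\le\min\{\bar\eta,2\sqrt\delta/\sigma\}.\tag{12}$$
For the exact update, this is Lemma S.1(a) applied to $\eta A_R$.

### S.2 Proof of Theorem 3.1: Cumulative Bound from a Constraint-satisfying Policy

We prove four lemmas about a finite CMDP, use them to bound the multipliers, and then prove the theorem. The symbol $\lesssim$ hides constants that depend only on the CMDP, and not on $h,\delta,\bar\eta$ or the policy. Let $n=|\mathcal S|$.

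**Lemma S.2.** *Let $\pi_t$ be a smooth path of positive policies with $|\dot\pi_t|\le\varepsilon\pi_t$ and $|\ddot\pi_t|\le\varepsilon^2\pi_t$ entrywise. Then $q_t=q^{\pi_t}$ satisfies $|\dot q_t|\le2n\varepsilon q_t$ and $|\ddot q_t|\le6n^2\varepsilon^2q_t$. If $\pi_0=\pi$ and $\dot\pi_0=\pi X$, then $\sum\dot q_0f=\langle A_f,X\rangle$ for every $f$.*

*Proof.* The distribution $d^\pi$ is stationary for the irreducible chain with transitions $\sum_a\pi(a|s)[(1-\gamma)\mu(s')+\gamma T(s'|s,a)]$. We use the Markov chain tree theorem (see Anantharam and Tsoucas, 1989). It states that the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on their edges.

So each $q^\pi(s,a)$ is a ratio of two polynomials in $\pi$ with nonnegative coefficients and degree at most $n$. Such a polynomial $P$ satisfies $|\dot P|\le n\varepsilon P$ and $|\ddot P|\le n^2\varepsilon^2P$. The quotient rule gives both bounds. The last claim is the derivative of (1). ∎

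The path $\pi_t\propto\pi e^{tX}$ meets these hypotheses when the oscillation of $X$ is at most $\varepsilon$.

For a positive $\pi$, let $\hat\pi$ be a deterministic policy that picks a most likely action of $\pi$ in each state. Put $B_f=A_f^{\hat\pi}$. For fixed $f$, there are only finitely many possible functions $B_f$.

**Lemma S.3.** *For every positive $\pi$ and every $f$:*

*(a) Replacing $f$ by $B_f$ or by $A_f$ leaves its advantage under every policy unchanged. In particular, $\|A_f\|_\infty\le2\tau\|B_f\|_\infty$ and $\|B_f\|_\infty\le2\tau\|A_f\|_\infty$.*

*(b) $\|B_f\|\lesssim\|A_f\|$.*

*(c) $\mathbb E_q|A_f|\le4n\,\mathbb E_q|f|$.*

*Proof.* (a) Both replacements have the form $f+\gamma TV-V$. The added terms telescope along trajectories and shift $Q(s,a)$ by $-V(s)$, as in reward shaping (Ng et al., 1999). The bounds follow from $\|A_g\|_\infty\le2\tau\|g\|_\infty$, which holds under any policy.

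(b) With $g=A_f$, part (a) gives $B_f(s,a)=Q^{\hat\pi}_g(s,a)-Q_g^{\hat\pi}(s,\hat\pi(s))$. Hence $|B_f(s,a)|\le2\tau|g(e)|$ for some state-action pair $e$ reachable by following $\hat\pi$ from $(s,a)$ or $(s,\hat\pi(s))$. Such a pair is reachable in at most $n$ transitions. We have
$$q(s,\hat\pi(s))\ge q(s,a),\qquad q(s',\hat\pi(s'))\ge\frac{\gamma T(s'|s,a)}{|\mathcal A|}\,q(s,a).$$
So $q(e)\ge\beta q(s,a)$, where $\beta=(\gamma T_{\min}/|\mathcal A|)^n$ and $T_{\min}$ is the least positive transition probability. Thus $q(s,a)B_f(s,a)^2\le4\tau^2\|A_f\|^2/\beta$. Sum over $(s,a)$.

(c) Let $X$ be the centered version of $\operatorname{sign}A_f$. Lemma S.2 with $\varepsilon=2$ gives $\mathbb E_q|A_f|=\langle A_f,X\rangle=\sum\dot q_0f\le4n\,\mathbb E_q|f|$. ∎

The next lemma takes the place of a constraint qualification.

**Lemma S.4.** *There is $\chi\lesssim1$ with the following property. If $\pi$ is positive and $\mathcal K_\pi\ne\emptyset$, then the $\|\cdot\|_\pi$-projection $\Pi$ onto $\mathcal K_\pi$ satisfies $\|\Pi X-\Pi Y\|_\infty\le\chi\|X-Y\|_\infty$ for all centered $X,Y$.*

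*Proof.* For $I\subseteq\{1,\dots,m\}$, let $P_I$ be the orthogonal projection onto $\operatorname{span}\{A_{C_i}:i\in I\}$. We first show that $\|P_IX\|_\infty\lesssim\|X\|_\infty$.

Order the state-action pairs by nonincreasing $q$. Let $z_1,\dots,z_r$ be the reduced echelon basis of $\operatorname{span}\{B_{C_i}:i\in I\}$ in this order, with pivots $e_1,\dots,e_r$. Thus $z_j$ equals $1$ at $e_j$, and vanishes before $e_j$ and at the other pivots. There are finitely many choices of $\hat\pi$, $I$ and the order. Hence $\|z_j\|_\infty\lesssim1$ and $\mathbb E_q|z_j|\lesssim q(e_j)$.

Put $y_j=A_{z_j}$. By Lemma S.3(a), the $y_j$ span the range of $P_I$, and $B_{z_j}=z_j$. Lemma S.3 then gives
$$\|y_j\|_\infty\lesssim1,\qquad\mathbb E_q|y_j|\lesssim q(e_j),\qquad\Big\|\sum_jx_jy_j\Big\|^2\gtrsim\Big\|\sum_jx_jz_j\Big\|^2\ge\sum_jq(e_j)x_j^2.$$
Let $\mathbf G$ be the Gram matrix of the $y_j$, and let $\mathbf D=\operatorname{diag}(q(e_j))$. The first two estimates bound the entries of $\mathbf D^{-1}\mathbf G$. The third gives $\det(\mathbf D^{-1}\mathbf G)\gtrsim1$.

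The coefficients of $P_IX=\sum_jx_jy_j$ solve $(\mathbf D^{-1}\mathbf Gx)_j=\langle y_j,X\rangle/q(e_j)$. The right side is $\lesssim\|X\|_\infty$ in absolute value. Cramer's rule gives $|x|\lesssim\|X\|_\infty$, which proves the claim.

Now $\Pi X$ is also the projection of $X$ onto the affine space defined by the constraints active at $\Pi X$. So $\Pi$ is a continuous selection from finitely many affine maps with linear parts $\mathrm{Id}-P_I$. The segment from $X$ to $Y$ splits into finitely many intervals, on each of which $\Pi$ agrees with one of these maps. Summing over the intervals proves the lemma. ∎

**Lemma S.5.** *Let $\mathcal D$ be the finite set of rewards of deterministic policies. Every positive $\pi$ satisfies $\operatorname{dist}(J^R(\pi),\mathcal D)\lesssim\|A_R\|^2$. More generally, for each $\rho$ and $h$ there is a finite set $\mathcal F$ such that*
$$\operatorname{dist}(J^R(\pi),\mathcal F)\lesssim\|A_R-\nu\cdot A_C\|^2+\sum_i\nu_i|b_i|$$
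*for all positive $\pi$ and all $\nu\ge0$ with $|\nu|\le\rho$. Here the constant may also depend on $\rho$.*

*Proof.* For fixed $f$, the entries of $B_f$ take finitely many values, so $|B_f|\lesssim B_f^2$ with a constant depending on $f$. By (1) and Lemma S.3(b),
$$|J^R(\pi)-J^R(\hat\pi)|\le\tau\,\mathbb E_q|B_R|\lesssim\|B_R\|^2\lesssim\|A_R\|^2.\tag{13}$$

For the general claim, write $f_\nu=R-\nu\cdot C$. Each admissible $\bar\nu$ has a relative neighborhood on which $\nu\ge\bar\nu/2$ and $|B_{f_\nu}|\ge|B_{f_{\bar\nu}}|/2$ entrywise, for every deterministic $\hat\pi$. Take a finite subcover. Let $\mathcal F$ consist of the numbers $J^{f_{\bar\nu}}(\hat\pi)+\bar\nu\cdot h$, over its centers $\bar\nu$ and all deterministic $\hat\pi$. For $\nu$ in the neighborhood of $\bar\nu$,
$$J^R(\pi)-J^{f_{\bar\nu}}(\hat\pi)-\bar\nu\cdot h=\bar\nu\cdot b+\tau\,\mathbb E_qB_{f_{\bar\nu}}.$$
Here $|\bar\nu\cdot b|\le2\sum_i\nu_i|b_i|$ and $\mathbb E_q|B_{f_{\bar\nu}}|\lesssim\|B_{f_{\bar\nu}}\|^2\le4\|B_{f_\nu}\|^2\lesssim\|A_{f_\nu}\|^2$. ∎

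**Lemma S.6.** *There are $\eta_0>0$ and $\rho>1$, depending only on the CMDP, with the following property. If $\bar\eta\le\eta_0$ and $\pi^0$ is positive and feasible, then every update has a multiplier with $2|\lambda_k|\le(\rho-1)\eta_k$ and $w_k\le1/(10\tau)$.*

*Proof.* We maintain the following invariant: $\mathcal K_{\pi^k}$ contains a function $G$ with $\|G\|_\infty\le\eta_k$. For $k=0$, take $G=0$. Assume the invariant at $\pi=\pi^k$.

*Existence of a multiplier.* Since $\Pi G=G$, Lemma S.4 gives $\|\Pi X\|_\infty\le\eta+\chi(\eta+\|X\|_\infty)$. For the exact update, let $\mathcal N(U)$ be the centered version of $U-\log(1+U)$. For the closed-form update, let $\mathcal N=0$. In both cases $\|\mathcal N(U)\|_\infty\le\|U\|_\infty^2$ when $\|U\|_\infty\le1/2$.

For small $\eta_0$, the continuous map $U\mapsto\Pi(\eta A_R+\mathcal N(U))$ therefore preserves the ball $\|U\|_\infty\le(1+3\chi)\eta$ of centered functions. By Brouwer's theorem it has a fixed point $U$. The KKT conditions for $\Pi$ give $\lambda\ge0$ satisfying (9) and
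$$U-\mathcal N(U)=\eta A_R-\lambda\cdot A_C=F.$$
For the exact update, this says that $\pi(1+U)\propto\pi e^F$. So $\lambda$ is a multiplier in both cases.

*Size of the multiplier.* The last display gives $\|\lambda\cdot A_C\|_\infty\lesssim\eta$. By Carathéodory's theorem for cones, we may shrink the support of $\lambda$, keeping $\lambda\cdot A_C$ fixed, until the corresponding $A_{C_i}$ are linearly independent. This preserves (9).

The corresponding $B_{C_i}$ are then independent, and there are finitely many such families. By Lemma S.3(a), $|\lambda|\lesssim\|\lambda\cdot B_C\|_\infty\lesssim\eta$. This determines $\rho$. Decrease $\eta_0$ so that $\rho\eta_0\le1/(10\tau)$.

*Preservation of the invariant.* Join $\pi$ to $\pi'$ by $\pi_t=\pi(1+tU)$ for the exact update, or by $\pi_t\propto\pi e^{tF}$ for the closed-form update. Both paths have $\dot\pi_0=\pi U$ and satisfy Lemma S.2 with $\varepsilon=2w$. Put $\tilde q=q+\dot q_0$. Taylor's theorem, Lemma S.2 and (9) give
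$$|\tilde q-q'|\lesssim\eta^2q'\ \text{ entrywise},\qquad\tau\sum\tilde q\,C_i=J^{C_i}(\pi)+\ell_{C_i}\le h_i.$$
By (1), $\tau\sum q_tC_i=J^{C_i}(\pi')+\tau\sum q_tA'_{C_i}$ for all $t$. Adding this identity at $t=0$ to its derivative there yields
$$\tau\sum\tilde q\,C_i=J^{C_i}(\pi')+\tau\langle A'_{C_i},G'\rangle_{\pi'},$$
where $G'$ is $\tilde q/q'-1$, centered under $\pi'$. Hence $G'\in\mathcal K_{\pi'}$ and $\|G'\|_\infty\lesssim\eta^2$.

It remains to compare the step sizes. Apply Lemma S.3(c) to $\pi'$ and the function $B_R$ defined from $\pi$. With $q'\lesssim q$ and (13), this gives
$$\sigma'^2\le\mathbb E_{q'}|A_R'|\lesssim\mathbb E_{q'}|B_R|\lesssim\mathbb E_q|B_R|\lesssim\sigma^2.$$
By (12), $\eta\lesssim\eta'$. So $\|G'\|_\infty\lesssim\eta_0\eta'$, and hence $\|G'\|_\infty\le\eta'$ for small $\eta_0$. ∎

**Proof of Theorem 3.1.** Decrease $\eta_0$ so that $5(1+\rho)\sqrt\tau\eta_0\le1$. Put
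$$M_k=J^R(\pi^k)-\rho v_k,\qquad\Delta_k=M_{k+1}-M_k.$$
By Lemma S.1(b) and (10),
$$\Delta_k\ge\ell_R+\rho v_k-2(1+\rho)\tau^{3/2}\phi_k^2.\tag{14}$$
Combining this with (10), (11) and Lemma S.6 gives
$$\Delta_k\ge\frac{\tau\phi_k^2}{2\eta_k}+\frac{p_k}{\eta_k}+v_k.\tag{15}$$
So $M_k$ is nondecreasing and lies in $[0,1]$, and $v_{k+1}\le4\sqrt\tau\eta_k\Delta_k$. Summing proves (4).

Next, (10) and (11) give $0.9\tau\phi_k^2\le\eta_k\ell_R+|\lambda_k|v_k$. By Lemma S.1(a), (10) and (12), this implies
$$\phi_k^2\le2.5\sqrt\delta\,\phi_k+\tfrac14\phi_{k-1}^2,\qquad\text{with }\phi_{-1}=0.$$
Induction gives $\phi_k\le4\sqrt\delta$, and hence $v_k\le32\tau^{3/2}\delta$.

Now let $x\in[M_k,M_{k+1}]$. By these bounds and Lemma S.1, $|x-J^R(\pi^k)|\lesssim\delta+\sigma_k\sqrt\delta$. Lemma S.5 and (12) then give
$$\operatorname{dist}(x,\mathcal D)\lesssim\delta+\sigma_k^2\lesssim\delta/\eta_k^2.$$
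The intervals $[M_k,M_{k+1}]$ have disjoint interiors, so
$$\sum_{k\ge1}v_k\le4\sqrt\tau\sum_{k\ge0}\eta_k\Delta_k\lesssim\sqrt\delta\int_0^1\frac{dx}{\sqrt{\operatorname{dist}(x,\mathcal D)}}.$$
The integral is finite because $\mathcal D$ is finite. Finally, $\Delta_k\ge0$ implies $J^R(\pi^k)-J^R(\pi^{k+1})\le\rho v_k$. This proves (5). ∎

### S.3 Proof of Theorem 3.2: Cumulative Bound from a Constraint-violating Policy

Here regularity bounds the multipliers. Put $\varepsilon=10^{-3}$, and define $M_k$ and $\Delta_k$ with $\rho=4/\kappa$.

**Lemma S.7.** *Let $\pi$ be positive and $\kappa$-regular, with $v\le\varepsilon\kappa^2$ and $\eta\le\varepsilon\kappa/\tau$. Put $\zeta=v/(\tau\kappa)$. Then the update has a multiplier with $w\le1/(10\tau)$, and $v'\le\varepsilon\kappa^2$. Moreover, the increment $\Delta$ of $J^R-\rho v$ and the multiplier satisfy*
$$\phi^2\le4\eta^2\sigma^2+32\zeta^2,\qquad\kappa|\lambda|\le\eta\sigma+2\phi,\qquad(2\eta+\phi)\Delta\ge\tau\phi^2.\tag{16}$$

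*Proof.* Let $\Psi(F)=\mathbb E_d\log Z$ for the exact update and $\Psi(F)=\|F\|^2/2$ for the closed-form update. The function
$$\psi(\lambda)=\Psi(\eta A_R-\lambda\cdot A_C)-\lambda\cdot b/\tau$$
is convex, with partial derivatives $-(b_i+\ell_{C_i})/\tau$. Let $\lambda$ minimize it over $\{\lambda\ge0:|\lambda|\le1/(20\tau)\}$.

From $\psi(\lambda)\le\psi(0)$, Lemma S.1(a) and (11), we get the first inequality below. Regularity gives the second:
$$0.45\phi^2+p/\tau\le0.56\eta^2\sigma^2+2\zeta\kappa|\lambda|,\qquad\kappa|\lambda|\le\phi+\eta\sigma+p.$$
Substitute the second into the first. Using $2\zeta\le1/(2\tau)$, $2\zeta\phi\le0.2\phi^2+5\zeta^2$ and $2\zeta\eta\sigma\le0.4\eta^2\sigma^2+2.5\zeta^2$, we obtain
$$\phi^2+2p/\tau\le4\eta^2\sigma^2+32\zeta^2\le33\varepsilon^2\kappa^2/\tau^2.$$
Hence $\phi\le6\varepsilon\kappa/\tau$ and $|\lambda|\le8\varepsilon/\tau<1/(20\tau)$. By convexity, $\lambda$ minimizes $\psi$ over all of $\mathbb R_+^m$, which is condition (9). Now (10) gives $v'\le66\varepsilon^2\kappa^2\le\varepsilon\kappa^2$ and $p\le\phi$. The first two inequalities of (16) follow.

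For the third, put $r=\eta+\phi/2$. Then $r\le4\varepsilon\kappa/\tau$ and $|\lambda|\le\rho r$. By (10), (11) and $|\ell_R|\le0.56\tau\phi$, we have $r(\ell_R+\rho v)\ge0.62\tau\phi^2$. Inequality (14) then gives $r\Delta\ge(0.62-40\varepsilon)\tau\phi^2\ge\tau\phi^2/2$. ∎

**Proof of Theorem 3.2.** By induction, Lemma S.7 applies to every $k<K$, so $\Delta_k\ge0$. The first bound in (7) follows from (10), (12) and (16).

Let $\mathcal I$ be the set of $k<K$ with $\phi_k\le4\eta_k\sigma_k$. For $k\notin\mathcal I$, (16) gives $\phi_k^2\le43\zeta_k^2$, so $v_{k+1}\le86v_k^2/\kappa^2\le0.086v_k$. Summing, and absorbing these terms for $k\ge1$, gives
$$\sum_{k=1}^Kv_k\le2.2\,\tau^{3/2}\sum_{k\in\mathcal I}\phi_k^2+\frac{100v_0^2}{\kappa^2}.\tag{17}$$
For $k\in\mathcal I$ we have $\phi_k\le2\eta_k$, so $\tau\phi_k^2\le4\eta_k\Delta_k$. Since $\sum_k\Delta_k\le1+4\varepsilon$, the second bound in (7) follows. ∎

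### S.4 Proof of Theorem 4.1: Global Convergence at a Fixed Radius

We show that the limiting reward lies in a finite set and is close to $J^*$. For a small cap, it must then equal $J^*$.

Let $t_K=\sum_{k<K}\eta_k\ge2K\sqrt\delta$, and let $\Phi$ be as in Theorem 4.2. For any policy $\pi^\dagger$, put $d^\dagger=d^{\pi^\dagger}$ and $\Phi_k=\mathbb E_{d^\dagger}D_{\rm KL}(\pi^\dagger\|\pi^k)$. Then $\Phi_0\le\Phi$, and by (1),
$$\eta_k\big(J^R(\pi^\dagger)-J^R(\pi^k)\big)=\tau(\Phi_k-\Phi_{k+1})+\lambda_k\cdot\big(b(\pi^\dagger)-b(\pi^k)\big)+\tau\,\mathbb E_{d^\dagger}\log Z_k.\tag{18}$$

*Geometric convergence.* Use the notation of Section S.2. Apply Lemma S.5 with $\nu=\lambda_k/\eta_k$. By (12) and (15),
$$\operatorname{dist}(M_k,\mathcal F)\lesssim\frac{\phi_k^2}{\eta_k^2}+\frac{p_k}{\eta_k}+v_k\le\frac{\Delta_k}{\sqrt\delta}.$$
Since $\Delta_k\to0$, the limit $M_\infty$ belongs to $\mathcal F$. For large $k$, the left side equals $M_\infty-M_k$. Hence $M_\infty-M_{k+1}\le(1-c\sqrt\delta)(M_\infty-M_k)$ for some $c\gtrsim1$.

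By (15), $v_k$ and $\phi_k^2$ decay at least at this rate. So $\sum_k\phi_k<\infty$, and $q^{\pi^k}$ converges by Lemma S.1(b). Every limit point of $(\pi^k)$ is feasible and has reward $M_\infty$. In particular, $M_\infty\le J^*$.

*Optimality.* Take an optimal feasible $\pi^\dagger$ in (18). Then $\lambda_k\cdot b(\pi^\dagger)\le0$. Both $p_k$ and $\log Z_k$ are $\lesssim w_k^2\lesssim\eta_k^2$, and $v_k\lesssim\delta\le\bar\eta$. Sum (18) and use the monotonicity of $M_k$ to get
$$J^*-M_K\le\tau\Phi/t_K+L_1\bar\eta,\qquad L_1\lesssim1.\tag{19}$$
Choose $\eta_1\le\eta_0$ so that $L_1\eta_1$ is smaller than the distance from $J^*$ to $\mathcal F\setminus\{J^*\}$. Then $M_\infty=J^*$.

*The cap.* Suppose $\varepsilon=\operatorname{dist}(J^*,\mathcal D)>0$, and require also that $L_1\eta_1\le\varepsilon/4$. Put $t_*=4\tau\Phi/\varepsilon$.

If $t_k\ge t_*$, then $J^*-\varepsilon/2\le M_k\le J^*$ by (19). For small $\delta$, this gives $\operatorname{dist}(J^R(\pi^k),\mathcal D)\ge\varepsilon/4$. Hence $\sigma_k^2\gtrsim\varepsilon$ by Lemma S.5.

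If $t_k<t_*$, then $\pi^k\ge e^{-\rho t_*}\pi^0$, because $w_j\le\rho\eta_j$. On this compact set of positive policies, $\|A_R^\pi\|_\pi$ is continuous. It is also nonzero, since otherwise (1) would make $J^R$ constant and give $J^*\in\mathcal D$.

So $\sigma_k$ has a positive lower bound independent of $k$ and of small $\delta$. By (12), $\sup_k\eta_k=O(\sqrt\delta)$, which is below $\bar\eta$ for small $\delta$. ∎

### S.5 Proof of Theorem 4.2: Explicit Last-iterate Bound

The last term of (18) does not telescope, because the multipliers change. We bound its sum by the path length $\mathcal L=\sum_{k<K}\phi_k$. We use the notation of Section S.3 and put $\vartheta=\tau\max_{k<K}w_k/\kappa$.

**Lemma S.8.** *For every $\pi^\dagger$, we have $\tau\sum_{k<K}\mathbb E_{d^\dagger}\log Z_k\le\vartheta(2.5+27\tau\mathcal L)$.*

*Proof.* The vector $u_k=(\eta_k,\lambda_k)/w_k$ lies in the probability simplex of $\mathbb R^{1+m}$. Put
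$$\mathbf V_k=\mathbb E_{d^\dagger}\big(V_R^{\pi^k},1-V_{C_1}^{\pi^k},\dots,1-V_{C_m}^{\pi^k}\big)\in[0,1]^{1+m},\qquad\xi_k=u_k\cdot(\mathbf V_{k+1}-\mathbf V_k).$$
In each state, $\sum_a\pi^{k+1}F_k\ge\log Z_k\ge0$. Apply (1) from each starting state to the reward $\eta_kR-\lambda_k\cdot C$, and keep only the time-zero term. This gives $0\le\mathbb E_{d^\dagger}\log Z_k\le w_k\xi_k$. So it suffices to prove $\kappa\sum_k\xi_k\le2.5+27\tau\mathcal L$.

Define the seminorm
$$N_k(y,x)=\|yA_R^{\pi^k}-x\cdot A_C^{\pi^k}\|_{\pi^k}+\sum_i|x_i|\,|b_i(\pi^k)|.$$
By (10), $w_kN_k(u_k)\le2\phi_k$. By Lemma S.1, $N_{k+1}\le N_k+5\tau\phi_k$ on the simplex. For $u,u'$ in the simplex and $k<K$, we also have
$$\kappa|u-u'|\le2\big(N_k(u)+N_k(u')\big).\tag{20}$$
To see this, swap $u$ and $u'$ if necessary, and choose $t\in[0,1]$ so that $u-tu'$ has first coordinate zero. Regularity gives $\kappa|u-tu'|\le N_k(u)+N_k(u')$. Summing coordinates gives $1-t\le|u-tu'|$, and (20) follows.

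Define a moving average by $\tilde u_0=(1,0,\dots,0)$ and $\tilde u_{k+1}=\tilde u_k+\tau w_k(u_k-\tilde u_k)$. It stays in the simplex, and
$$N_{k+1}(\tilde u_{k+1})\le(1-\tau w_k)N_k(\tilde u_k)+7\tau\phi_k.$$
Summing gives $\sum_k\tau w_kN_k(\tilde u_k)\le\frac12+7\tau\mathcal L$. By (20),
$$\Gamma:=\sum_{k<K}|\tilde u_{k+1}-\tilde u_k|=\sum_{k<K}\tau w_k|u_k-\tilde u_k|\le(1+18\tau\mathcal L)/\kappa.$$
Summation by parts gives $\sum_k\tilde u_k\cdot(\mathbf V_{k+1}-\mathbf V_k)\le1+\Gamma$. By Lemma S.1(c), replacing $\tilde u_k$ with $u_k$ changes this sum by at most $\Gamma/2$. Hence $\sum_k\xi_k\le1+1.5\Gamma$, as required. ∎

**Proof of Theorem 4.2.** By (7) and induction, $v_k\le\max\{v_0,64\tau^{3/2}\delta\}$. With $v_k\le10^{-3}\kappa^2$ and (16), this gives
$$\phi_k\le4.5\sqrt\delta+\frac{6v_0}{\tau\kappa},\qquad\kappa|\lambda_k|\le11\sqrt\delta+\frac{12v_0}{\tau\kappa}.$$
Therefore $2+27\vartheta\le\Theta$.

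Let $\pi^\dagger$ maximize $J^R-\rho v$, with maximum $M^\dagger\ge J^*\ge0$. Then $v(\pi^\dagger)\le\kappa/4$. The gaps $e_k=M^\dagger-M_k$ are nonincreasing and lie in $[0,2]$. By (10) and (16),
$$\lambda_k\cdot\big(b(\pi^\dagger)-b(\pi^k)\big)\le\rho\eta_kv(\pi^\dagger)+2\phi_k.$$
By (7), $\sum_k\rho\eta_kv_k\le1$. Summing (18) and applying Lemma S.8 gives
$$Y:=2+\sum_{k<K}\eta_ke_k\le\tau\Phi+\Theta(1.5+\tau\mathcal L).\tag{21}$$

Conversely, $Y$ controls $\mathcal L$. The last inequality in (16) implies $\tau\phi_k\le\Delta_k+\sqrt{2\tau\eta_k\Delta_k}$. With $\Lambda=\log(e+K)$, we have
$$\sum_{k<K}\frac{\eta_k}{1+t_{k+1}}\le\Lambda,\qquad\sum_{k<K}(1+t_{k+1})\Delta_k=M_K-M_0+\sum_{k<K}\eta_k(M_K-M_k)\le Y.$$
By Cauchy–Schwarz, $\tau\mathcal L\le2+\sqrt{2\tau\Lambda Y}$. Substituting into (21) gives
$$Y\le\tau\Phi+3.5\Theta+Y/2+\tau\Theta^2\Lambda,$$
so $Y\le2\tau\Xi_K$. Hence $J^*-J^R(\pi^K)\le e_K\le Y/t_K\le\tau\Xi_K/(K\sqrt\delta)$.

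Since $\Xi_K\ge27\Lambda$, we also get $\mathcal L\le2+2\sqrt{\Lambda\Xi_K}\le\Xi_K/2$. For $k\in\mathcal I$, (12) gives $\phi_k\le8\sqrt\delta$. Inserting these bounds into (17) proves the second claim. ∎

### S.6 Proofs of Propositions 6.1 and 6.2: The Examples

**Proof of Proposition 6.1.** The upper bound is Theorem 3.1. For the lower bound, note that $J^R=(1-x)/4$ and $J^C=(1-xy)/4$, so the constraint is $xy\ge1/4$. An update changes the logit of $x$ by $(\lambda y-\eta)/4$ and that of $y$ by $\lambda/2$. Thus $y$ never decreases.

Suppose the current iterate has $xy\le1/4$ and $y\le3/4$, as $\pi^0$ does. Since $v_k=O(\delta)$, we have $x\in[1/4,1/2]$ for small $\delta$. So $\sigma\asymp1$ and $\eta\asymp\sqrt\delta$. By Lemma S.6, $\lambda=O(\eta)$. At least one of the two logit changes has magnitude $\eta/16$ or more, so $|\Delta x|+\Delta y\asymp\sqrt\delta$.

The linearized constraint is $y\Delta x+x\Delta y\ge1/4-xy$. It fails for $\lambda=0$, so it holds with equality. Its right side is $O(\delta)$, which forces $-\Delta x\asymp\Delta y\asymp\sqrt\delta$. The new iterate has
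$$x'y'=\tfrac14+\Delta x\,\Delta y,$$
so $x'y'<1/4$ and $v'\asymp\delta$. The argument repeats until $y$ exceeds $3/4$. That takes $\asymp\delta^{-1/2}$ updates. ∎

**Proof of Proposition 6.2.** Here
$$J^R=\frac{1-x}8+\frac{xy}4,\qquad J^C=J^R+\frac{(1-x)z}4.$$
Start from $(x_0,\frac12,z_0)$ with $0<z_0\le x_0\le1/4$, and take $h=J^C(\pi^0)$. Tilting by $\eta A_R-\lambda A_C$ changes the logits of $x,y,z$ by $\lambda z_0/4$, $(\eta-\lambda)/2$ and $-\lambda/2$. Set
$$\lambda=\frac4{z_0}\log\frac{1-x_0}{x_0},\qquad\eta=\lambda+2\log3.$$
Then $x_1=1/2$, $y_1=3/4$ and $0<z_1<z_0$. The linearized change in cost is
$$\ell_C=\frac{x_0}{16}-\frac{z_0}4\Big(\frac12-x_0\Big)+\frac{(1-x_0)(z_1-z_0)}4.$$
It is continuous in $z_0$, positive as $z_0\to0$, and negative at $z_0=x_0$. Choose $z_0$ with $\ell_C=0$, so that (9) holds.

Let $\delta$ be the average KL divergence of the reward step (2) with this $\eta$. That step then solves the trust-region problem of radius $\delta$, and $(x_1,y_1,z_1)$ is the uncapped PCPO update. The reward step changes the policy only in $s_2$, so $0<\delta\le(x_0/4)\log2$. This tends to zero with $x_0$. However,
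$$J^C(\pi^1)-h=\ell_C+\tfrac14\Delta x\,(\Delta y-\Delta z)\ge\tfrac14\cdot\tfrac14\cdot\tfrac14=\tfrac1{64}.\qquad∎$$
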